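# Blind Incentives for Bandit Learning with Self-Reinforcing User Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In the incentivized bandit model of Zhou et al. (2021), users favor arms that have produced more reward, and an agent can pay to influence their choices. We ask whether the agent needs to observe anything at all. A *blind* policy fixes all its offers in advance and sees neither rewards nor choices. For the feedback function $x^\alpha$ with $\alpha>1$, we obtain two main results. (i) Given a lower bound on the gap, a blind policy achieves $O(\log T)$ regret with $O(\log T)$ payment, for any number of arms. It works above an explicit incentive strength, below which even a fully informed agent can suffer linear regret. (ii) The minimax regret of blind policies is $\Theta(T^{2/3})$ for $\alpha\ge2$ and $\Theta(T^{\alpha/(2\alpha-1)})$ for $1<\alpha<2$. This holds for two arms above the same incentive threshold, and for any number of arms under stronger incentives. In these cases we also determine the optimal dependence of regret and payment on the gap.

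## 1 Introduction

Products with many satisfied customers attract more customers. Zhou et al. (2021) built a multi-armed bandit (MAB) model around this effect. Users choose arms with probabilities that grow superlinearly in accumulated reward, so an inferior arm can capture the market. The agent can intervene only by offering coupons. Their policies estimate the means, promote the empirically best arm until it leads, and then withdraw.

In this model the rewards also reach the users, whose preferences record them. The agent's estimates might therefore be redundant. This matters when reputation spreads by word of mouth, when purchase data cannot be collected, or when a campaign must be booked in advance. It raises three questions:

- **(a)** Can a schedule of offers, fixed before the first user arrives, make the users settle on the best arm?
- **(b)** Does such a schedule need stronger incentives than an informed agent needs?
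- **(c)** How much regret and payment does the lack of observations cost?

Our contributions are as follows, where $m$ is the number of arms and $G$ is the incentive impact.

- The **Blind Tournament** policy achieves logarithmic regret and payment for every $m$ whenever $G>G_c(\alpha)$, an explicit threshold smaller than one. Zhou et al. (2021) obtain these orders with full observations and $G>1$. No policy succeeds on all instances when $G<G_c$, so blindness does not raise the threshold.
- The **Uniform-Then-Release** policy needs no calibration to $\alpha$ or $G$ and works when $G>\alpha m$. It fails when $G<(\alpha-1)m/2$.
- We prove lower bounds for all blind policies, including randomized ones. They match our upper bounds up to constants if $m=2$ and $G>G_c$, or if $G>\alpha m$. The resulting rates change form at $\alpha=2$:

| | $1<\alpha<2$ | $\alpha\ge 2$ |
|---|---|---|
| Minimax regret | $T^{\alpha/(2\alpha-1)}$ | $T^{2/3}$ |
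| Regret, gap at least $\Delta$ | $\Delta^{-\alpha/(\alpha-1)}\log T$ | $\Delta^{-2}\log T$ |
| Payment, gap at least $\Delta$ | $\Delta^{-2}\log T$ | $\Delta^{-2}\log T$ |

We also show that a blind agent must know the horizon. Otherwise it cannot guarantee even $O(T/\log^2T)$ regret.

## 2 Related Work

Paying users to explore was studied by Frazier et al. (2014) and Wang and Huang (2018), and bandits with self-reinforcing arrivals by Shah et al. (2018). Zhou et al. (2021) combined the two features, and Zhou et al. (2022) added delayed feedback. All these policies react to observed rewards.

The closest work in spirit is Immorlica et al. (2020). Their platform fixes in advance which past reviews each user will see, and the users then learn at near-optimal rates. Our agent cannot partition information, since all users respond to one popularity vector. The exponent $2/3$ is familiar from non-adaptive exploration (Babaioff et al., 2014). That lower bound does not apply here, because unpaid users keep exploring adaptively.

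Without offers, the model is a nonlinear Pólya urn with fitness (Jiang et al., 2016), or a trial-offer market. Maldonado et al. (2018) show that such markets are predictable under sublinear feedback, whereas the winner under superlinear feedback depends on early history. This lock-in phenomenon goes back to Hill et al. (1980) and Arthur (1989). Urns started near a tie are analyzed by Mitzenmacher et al. (2004) and Oliveira (2009). Our Lemma 2 is a pathwise form of the explosion-time comparison used there, which comes from Rubin's embedding (Davis, 1990). The idea that an unstable symmetric state can amplify a small bias also appears in physics (Kondepudi and Nelson, 1985).

## 3 System Model and Problem Statement

We use the model of Zhou et al. (2021) with feedback function $F(x)=x^\alpha$, $\alpha>1$, and a constant incentive impact $G>0$, as in their simulations. The arms are $A=\{1,\dots,m\}$ with $m\ge2$, and arm $a$ has Bernoulli rewards with mean $\mu_a\in[0,1]$. Let $a^*$ be a best arm, with mean $\mu^*$. Put $\Delta_a=\mu^*-\mu_a$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme values of $\Delta_a$ over $a\ne a^*$.

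**1) Preference and Bias Modeling.** Let $S_a(t)$ be the reward produced by arm $a$ in the first $t$ rounds, and let $Y_a(t)=S_a(t)+\theta_a$. The initial biases $\theta_a\in[0,\bar\theta]$ are unknown and not all zero. The preference rates are
$$\lambda_a(t)=\frac{Y_a(t-1)^\alpha}{\sum_{i\in A}Y_i(t-1)^\alpha}.$$
An *instance* is a pair $(\mu,\theta)$. We allow zero entries for convenience. By continuity, this does not affect the minimax rates below.

**2) Incentive Mechanism Modeling.** In round $t$ the agent makes an offer on an arm $u_t\in A$, or makes no offer, written $u_t=0$. Put $p=G/(1+G)$ and $q=1-p$. Let $q_t=q$ if $u_t\neq0$ and $q_t=1$ otherwise. The user pulls arm $a$ with probability
$$\hat\lambda_a(t)=p\,\mathbf 1\{u_t=a\}+q_t\lambda_a(t).$$
Each offer costs $b$. The total payment is $B_T=bU_T$, where $U_T$ is the number of offers.

**Definition 1 (Blindness).** A policy is *blind* if its schedule $(u_t)$ is drawn before round 1 from a distribution that does not depend on the instance.

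**3) Regret Modeling.** The expected regret is $\mathbb E[R_T]=\mu^*T-\sum_a\mathbb E[S_a(T)]$. Let $\pi_a(t)$ be the conditional probability, given the past, that arm $a$ is pulled in round $t$. For a fixed schedule it equals $\hat\lambda_a(t)$. Define the *exposure* $K_a(t)=\sum_{s\le t}\pi_a(s)$. Then
$$\sum_aK_a(t)=t,\qquad \mathbb E[R_T]=\sum_a\Delta_a\,\mathbb E[K_a(T)].$$

Positive constants $c,C$, and those implied by asymptotic notation, depend only on $(\alpha,G,m,\bar\theta)$ unless stated otherwise. They may change from line to line. We write
$$\beta=\frac1{\alpha-1},\qquad \kappa=\max\{1,\beta\},\qquad f(x)=\frac{x^\alpha}{x^\alpha+(1-x)^\alpha}\quad(0\le x\le1),$$
and set $f(x)=1$ for $x>1$. On $[0,1]$ we have $f(1-x)=1-f(x)$ and $0\le f'\le f'(1/2)=\alpha$. Also $f(x)\le2^{\alpha-1}x^\alpha$ for $x\ge0$, and $f(x)>x$ on $(1/2,1)$. The incentive threshold is
$$G_c=\max_{0<z\le1}\frac{f(z)}z-1\in(0,1).$$
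For example, $G_c=(\sqrt2-1)/2$ when $\alpha=2$.

## 4 Policy Designs and Performance Analysis

Complete proofs of all statements are in the supplementary material.

### 4.1 The Basic Idea

A blind agent cannot select the best arm, but it can arrange a tie in exposure. At such a tie the better arm has more reward, and self-reinforcement amplifies its lead. Two lemmas make this precise.

The first is a standard martingale bound. For later use it allows deterministic time-varying means $\mu_a(s)$. Write $M_a(t)=\sum_{s\le t}\mu_a(s)\pi_a(s)$, which is $\mu_aK_a(t)$ for constant means.

**Lemma 1 (Concentration).** *For $\epsilon\in(0,1]$ and $N>0$, the event*
$$\mathcal E(\epsilon,N)=\big\{|S_a(t)-M_a(t)|\le\epsilon\,(M_a(t)+N)\text{ for all }a,t\big\}$$
*has probability at least $1-2me^{-\epsilon^2N}$.*

**Lemma 2 (Release).** *For each $C_0>0$ there is $c>0$ with the following property. Let $\delta\in(0,1]$, let $H$ be a set of arms with means at most $(1-\delta)\mu^*$, and put $K_H=\sum_{a\in H}K_a$. Suppose that $0<\epsilon\le c\delta$ and*
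$$\epsilon^2\mu^*n\ge\bar\theta+1.\tag{1}$$
*Suppose that $\mathcal E(\epsilon,\mu^*n)$ holds and that, at some time $t_1\ge n$,*
$$K_{a^*}(t_1)\ge \frac{t_1}{2m},\qquad K_H(t_1)\le K_{a^*}(t_1)+C_0\epsilon t_1.$$
*If no offers are made in $(t_1,t_2]$, then $K_H(t_2)\le2(4/\delta)^\beta t_1$.*

It remains to produce the tie without seeing the state.

### 4.2 The Blind Tournament Policy

Suppose that one arm holds the whole market and the agent starts promoting an equally good challenger. In the fluid limit, the challenger's share $x$ of the exposure satisfies
$$t\,\frac{dx}{dt}=v(x):=p+qf(x)-x.$$
The common mean does not appear in this equation. Since $v(x)=(1-x)-qf(1-x)$, the condition $G>G_c$ makes $v$ positive on $[0,1)$. The challenger therefore draws level when time has grown by the factor
$$L=\exp\left(\int_0^{1/2}\frac{dx}{v(x)}\right).$$
This factor can be computed in advance, and using it does not require knowing which arm is the incumbent.

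> **Policy 1: Blind Tournament**
>
> Given positive integers $n$ and $W$, set $s_2=n$, $\tau_j=\lceil Ls_j\rceil$ and $s_{j+1}=W\tau_j$.
>
> **1) Opening Phase:** Promote arm 1 in rounds $1,\dots,n$.
>
> **2) Challenge Phase:** For $j=2,\dots,m$, promote arm $j$ in rounds $s_j+1,\dots,\tau_j$. Make no offers between challenges.
>
> **3) Self-Sustaining Phase:** Make no offers after round $\tau_m$.

For $\alpha=2$ and $G=1$ we have $L\approx5$. With two arms, the policy then promotes one arm for $n$ rounds, promotes the other for about $4n$ rounds, and stops.

**Theorem 3 (Blind Tournament).** *Let $G>G_c$. Suppose that $\Delta_{\min}\ge\Delta>0$ and, if $m\ge3$, that $W\ge C\Delta^{-1-\beta}$. Then $B_T\le b\tau_m$ and*
$$\mathbb E[R_T]\le C\Delta_{\max}\left(\tau_m\Delta^{-\beta}+Te^{-cn\Delta^2}\right),\qquad \tau_m\le(L+1)^{m-1}W^{m-2}n.$$
*In particular, for fixed $\Delta$, $W$ and $b$, the choice $n=\lceil \ln T/(c\Delta^2)\rceil$ gives $O(\log T)$ regret and $O(\log T)$ payment.*

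**Remark 1.** The policy uses $\alpha$ and $G$ to compute $L$. Like the At-Least-$n$ Explore-Then-Commit policy of Zhou et al. (2021), and unlike their UCB-List, it is tuned with a lower bound on the gap. A blind agent cannot avoid this. By Theorem 6(b), every blind policy with $O(\log T)$ payment has polynomial worst-case regret on some fixed pair of instances.

*Proof Sketch.* The best arm reaches at least an approximate tie in its own challenge, whatever the starting state. It then takes almost the whole market during the pause. Later challengers reach at most an approximate tie with it, and lose by Lemma 2.

### 4.3 The Uniform-Then-Release Policy

The pauses make the tournament expensive when there are many arms. Stronger incentives allow all the ties to be arranged at once.

> **Policy 2: Uniform-Then-Release**
>
> **1) Mixing Phase:** In each of the first $n$ rounds, promote an independent, uniformly random arm.
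>
> **2) Self-Sustaining Phase:** Make no further offers.

**Theorem 4 (Uniform-Then-Release).** *If $G>\alpha m$, then on every instance $B_T\le bn$ and*
$$\mathbb E[R_T]\le C\sum_{a:\Delta_a>0}\Delta_a\left(\min\{T,\,n\Delta_a^{-\beta}\}+Te^{-cn\Delta_a^2}\right).\tag{2}$$

*Proof Sketch.* During mixing, a lead over the best arm grows at most like $t^\rho$ for some $\rho<1/2$. Early accidents therefore end up below the sampling noise at time $n$, and Lemma 2 applies.

A lock-in argument of the classical kind shows that neither condition on $G$ can be relaxed much.

**Proposition 5 (Weak Incentives).** *(a) If $G<G_c$, there is an instance on which every policy, blind or not, has regret at least $cT$. (b) If $G<(\alpha-1)m/2$, there is an instance on which Policy 2 has regret at least $cT$ for every $n$.*

### 4.4 The Cost of Blindness

Let $\nu_+$ and $\nu_-$ be the instances with
$$\mu=(\tfrac12\pm\Delta,\ \tfrac12\mp\Delta,\ 0,\dots,0),\qquad\theta=(\bar\theta,\bar\theta,0,\dots,0).$$

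**Theorem 6 (Lower Bounds).** *Let $G>0$, $0<\Delta\le c$, and let $n$ be an integer with $C\Delta^{-2}\le n\le T/2$. For any blind policy, let $\bar R$ be the larger of its expected regrets on $\nu_+$ and $\nu_-$.*

*(a) We have $\bar R\ge c\Delta\min\{n\Delta^{-\beta},\,Te^{-Cn\Delta^2}\}$.*

*(b) If $\mathbb E[U_T]\le cn$, then $\bar R\ge c\Delta Te^{-Cn\Delta^2}$.*

*Proof Sketch.* For (a), exchange the two means at time $n$. No fixed schedule can make the market react before time of order $n\Delta^{-\beta}$. A policy with small regret on $\nu_+$ has locked in arm 1 by then. For (b), temporarily bias the rewards of each instance toward its worse arm. When offers are scarce, the instability of the tie preserves this false lead in at least one instance.

Let $\mathcal R_T(\Delta)$ be the infimum, over blind policies, of the worst expected regret over instances with $\Delta_{\min}\ge\Delta$. Thus $\mathcal R_T(0)$ is the blind minimax regret.

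**Theorem 7 (Optimal Rates).** *Suppose that $m=2$ and $G>G_c$, or that $G>\alpha m$. Then*
$$\mathcal R_T(0)=\Theta\big(T^{(1+\kappa)/(2+\kappa)}\big)=\Theta\big(T^{\max\{2/3,\ \alpha/(2\alpha-1)\}}\big).$$
*For $0<\Delta\le c$ and all $T$ large enough in terms of $\Delta$,*
$$\mathcal R_T(\Delta)=\Theta\big(\Delta^{-1-\kappa}\ln T\big).$$
*The latter rate is attained with payment $O(b\Delta^{-2}\ln T)$. Every blind policy with regret at most $T^{1/3}$ on these instances has expected payment $\Omega(b\Delta^{-2}\ln T)$. All the lower bounds hold for every $m\ge2$ and $G>0$.*

**Remark 2.** Two costs compete. Making $n$ offers costs regret of order $n$ when the gap is large. Waiting for the users to resolve a small gap $\Delta$ costs order $n\Delta^{1-\beta}$. The second cost is larger exactly when $\alpha<2$.

**Theorem 8 (Unknown Horizon).** *Let $G>0$ and $0<\Delta\le c$. Every blind policy that does not depend on $T$ satisfies $\sum_{T\ge1}T^{-2}\,\mathbb E[R_T]=\infty$ on at least one of $\nu_+$ and $\nu_-$.*

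## 5 Conclusion

An agent who observes nothing can lead self-reinforcing users to the best arm with logarithmic regret and payment. Blindness leaves the incentive threshold unchanged. Its costs appear in the minimax rate, in the dependence on the gap, and in the need to know the horizon.

For $m\ge3$ and $G_c<G\le\alpha m$, we obtain the optimal order in $T$ at a fixed gap, but the optimal gap dependence and the minimax rate remain open. We have not treated $G=G_c$ or feedback functions other than powers.

## References

- Arthur, W. B. Competing technologies, increasing returns, and lock-in by historical events. *Economic Journal*, 1989.
- Babaioff, M., Sharma, Y., and Slivkins, A. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 2014.
- Davis, B. Reinforced random walk. *Probability Theory and Related Fields*, 1990.
- Frazier, P., Kempe, D., Kleinberg, J., and Kleinberg, R. Incentivizing exploration. *EC*, 2014.
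- Hill, B. M., Lane, D., and Sudderth, W. A strong law for some generalized urn processes. *Annals of Probability*, 1980.
- Immorlica, N., Mao, J., Slivkins, A., and Wu, Z. S. Incentivizing exploration with selective data disclosure. *EC*, 2020. arXiv:1811.06026.
- Jiang, B., Figueiredo, D. R., Ribeiro, B., and Towsley, D. On the duration and intensity of competitions in nonlinear Pólya urn processes with fitness. 2016. arXiv:1604.02097.
- Kondepudi, D. K. and Nelson, G. W. Weak neutral currents and the origin of biomolecular chirality. *Nature*, 1985.
- Maldonado, F., Van Hentenryck, P., Berbeglia, G., and Berbeglia, F. Popularity signals in trial-offer markets with social influence and position bias. *European Journal of Operational Research*, 2018. arXiv:1512.07251.
- Mitzenmacher, M., Oliveira, R., and Spencer, J. A scaling result for explosive processes. *Electronic Journal of Combinatorics*, 2004.
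- Oliveira, R. I. The onset of dominance in balls-in-bins processes with feedback. *Random Structures & Algorithms*, 2009.
- Shah, V., Blanchet, J., and Johari, R. Bandit learning with positive externalities. *NeurIPS*, 2018.
- Wang, S. and Huang, L. Multi-armed bandits with compensation. *NeurIPS*, 2018.
- Zhou, T., Liu, J., Dong, C., and Deng, J. Incentivized bandit learning with self-reinforcing user preferences. *ICML*, 2021. arXiv:2105.08869.
- Zhou, T., Liu, J., Dong, C., and Sun, Y. Bandit learning with joint effect of incentivized sampling, delayed sampling feedback, and self-reinforcing user preferences. *ICLR*, 2022.

# Supplementary Material

We abbreviate the subscript $a^*$ to $*$ and write $x_+=\max\{x,0\}$. We use the following discrete Gronwall inequality. If $h(t+1)\le h(t)+\rho\,h(t)_+/t+g(t)$ with $\rho,g\ge0$, then for $1\le s\le t$,
$$h(t)_+\le e^\rho\Big[(t/s)^\rho h(s)_++\sum_{i=s}^{t-1}(t/i)^\rho g(i)\Big].\tag{3}$$
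It follows from $\prod_{i=s}^{t-1}(1+\rho/i)\le e^\rho(t/s)^\rho$.

## A Proof of Lemma 1

For $|s|\le1$, a Bernoulli variable $X$ with mean $r$ satisfies $\mathbb E e^{sX}\le e^{r(s+s^2)}$. Hence $\exp\big(s(S_a-M_a)-s^2M_a\big)$ is a nonnegative supermartingale starting at one. Apply the maximal inequality at level $e^{\epsilon^2N}$ with $s=\pm\epsilon$, and sum over signs and arms. ∎

## B Proof of Lemma 2

Let $k=K_*(t_1)$ and $\tilde K(t)=k+K_H(t)-K_H(t_1)$. Then $n\le t_1\le2mk$ and $K_H\le\tilde K+C_0\epsilon t_1$. By (1), $\bar\theta\le\epsilon\mu^*n$ and $1/k\le2m\epsilon$. For $t\ge t_1$, the event $\mathcal E(\epsilon,\mu^*n)$ therefore gives
$$Y_*\ge\mu^*(1-C\epsilon)K_*,\qquad\sum_{a\in H}Y_a\le\mu^*(1-\delta+C\epsilon)\tilde K,$$
where $C$ may depend on $C_0$.

Use $\sum_HY_a^\alpha\le(\sum_HY_a)^\alpha$ and $\epsilon\le c\delta$ with $c$ small. Since there are no offers, for $t_1\le t<t_2$ we get
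$$\frac{\tilde K(t+1)-\tilde K(t)}{\tilde K(t)^\alpha}\le\Big(1-\frac\delta2\Big)\frac{K_*(t+1)-K_*(t)}{K_*(t)^\alpha}.$$
Sum over $t$ and compare each side with an integral of $x^{-\alpha}$. As the increments of $K_*$ are at most one,
$$\beta\big(k^{1-\alpha}-\tilde K(t_2)^{1-\alpha}\big)\le\Big(1-\frac\delta2\Big)\Big(1+\frac1k\Big)^\alpha\beta k^{1-\alpha}\le\Big(1-\frac\delta4\Big)\beta k^{1-\alpha}.$$
Thus $\tilde K(t_2)\le(4/\delta)^\beta k$. The claim follows from $K_H(t_2)\le t_1+\tilde K(t_2)$ and $k\le t_1$. ∎

## C Proof of Theorem 3

The bounds on $B_T$ and $\tau_m$ are immediate. Put $\delta=\Delta/\mu^*\in[\Delta,1]$ and $\epsilon=c_1\delta$, where $c_1$ is a small constant. The constants in Steps 1 and 2 do not depend on $c_1$.

We have $\epsilon^2\mu^*n\ge c_1^2n\Delta^2$. If (1) fails, the regret bound is therefore trivial for large $C$. Assume (1), so that $\epsilon n\ge1$, and work on $\mathcal E(\epsilon,\mu^*n)$.

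Write $K=K_*$, $J(t)=t-K(t)$ and $r(t)=\epsilon(t+2mn)$. Then $Y_*\ge\mu^*(K-r)$ and $\sum_{a\ne a^*}Y_a\le\mu^*(J+r)$. Merging the suboptimal arms can only increase their total weight, so
$$1-\lambda_*(t+1)\le f\Big(\frac{J(t)+r(t)}t\Big).\tag{4}$$
For $t\ge n$, this gives the two equivalent inequalities
$$1-\lambda_*(t+1)\le f(J(t)/t)+C\epsilon,\qquad\lambda_*(t+1)\ge f(K(t)/t)-C\epsilon.\tag{5}$$

*Step 1) The opening.* We show that $J(n)\le C_1\epsilon n$ if $a^*=1$.

Let $t_0=\lceil3m\epsilon n\rceil\le n$ and $Z(t)=J(t)+t_0$, so that $Z(t_0)\le2t_0$. With $\rho=(1+G_c)/(1+G)<1$, inequality (4) gives
$$Z(t+1)-Z(t)\le qf(Z(t)/t)\le\rho Z(t)/t\qquad(t_0\le t<n).$$
By (3), $Z(t)/t\le C(t_0/t)^{1-\rho}$. Inserting this and $f(z)\le2^{\alpha-1}z^\alpha$ into the first inequality yields
$$Z(t+1)\le Z(t)\Big(1+\frac Ct\Big(\frac{t_0}t\Big)^{(1-\rho)(\alpha-1)}\Big).$$
The product of these factors over $t\ge t_0$ is bounded by a constant. Hence $J(n)\le Ct_0\le C_1\epsilon n$.

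Say that the best arm *reigns* at time $t$ if $J(t)\le C_1\epsilon t$.

*Step 2) A challenge.* Suppose that $j=a^*$, or that the best arm reigns at time $s_j$. We show that
$$K(\tau_j)\ge\tau_j/2-C\epsilon\tau_j.\tag{6}$$

Let $k(t)$ solve $k'=p+qf(k/t)$ with $k(s_j)=0$. Then $x=k/t$ solves $tx'=v(x)$, so $k(Ls_j)=Ls_j/2$ and $|k(\tau_j)-\tau_j/2|\le1$. Also $|k''|\le\alpha/t\le\alpha\epsilon$, which gives
$$k(t+1)-k(t)=p+qf(k(t)/t)+O(\epsilon).$$

If $j=a^*$, the increments of $K$ are $p+q\lambda_*$, and we set $h=k-K$. Otherwise the increments of $J$ are $p+q(1-\lambda_*)$, and we set $h=J-k$. In both cases $h(s_j)\le C_1\epsilon s_j$, and (5) gives
$$h(t+1)\le h(t)+\alpha h(t)_+/t+C\epsilon\qquad(s_j\le t<\tau_j).$$
Since $\tau_j/s_j\le L+1$, inequality (3) gives $h(\tau_j)\le C\epsilon\tau_j$. This proves (6).

*Step 3) A pause.* Given (6), Lemma 2 applies with $H=A\setminus\{a^*\}$ and $t_1=\tau_j$, once $c_1$ is small enough. Until the next offer,
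$$J(t)\le2(4/\delta)^\beta\tau_j.\tag{7}$$
If $j<m$ and $W\ge C\Delta^{-1-\beta}$ with $C$ large, the right side is at most $C_1\epsilon W\tau_j$. The best arm then reigns at time $s_{j+1}$.

*Step 4) Induction.* The hypothesis of Step 2 holds at $j=\max\{2,a^*\}$, using Step 1 if $a^*=1$. Steps 2 and 3 carry it forward to $j=m$. By (7), $J(T)\le C\Delta^{-\beta}\tau_m$. By Lemma 1, the complement of $\mathcal E(\epsilon,\mu^*n)$ adds at most $2m\Delta_{\max}Te^{-c_1^2n\Delta^2}$ to the regret. ∎

## D Proof of Theorem 4

Reveal the random offers as they are made. Then $\pi_i(t)=p/m+q\lambda_i(t)$ for $t\le n$. Since $G>\alpha m$, we can fix constants $\eta\in(0,p/(5m))$, $\rho$ and $\omega$ with
$$\frac{q\alpha}{2(p/m-5\eta)}\le\rho<\omega<\frac12.$$
Fix an arm $a$ with $\Delta_a>0$. Put $\delta=\Delta_a/\mu^*$ and $\epsilon=c_1\delta$, with $c_1\le\eta$ small. As in Appendix C, we may assume (1).

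*Step 1) Concentration at all scales.* Let $\epsilon_j=2^{j(1-\omega)}\epsilon$ and $N_j=2^{-j}\mu^*n$. Let $j_0\ge0$ be the largest $j$ with $\epsilon_j\le\eta$. We have
$$\epsilon_j^2N_j=2^{j(1-2\omega)}\epsilon^2\mu^*n\ge\bar\theta+1.$$
By Lemma 1, the events $\mathcal E(\epsilon_j,N_j)$ for $0\le j\le j_0$ all hold except with probability at most $Ce^{-\epsilon^2\mu^*n}$. Work on their intersection.

Put $t_0=\lceil2^{-j_0}n\rceil$. For $t_0\le t\le n$, take $j=\lfloor\log_2(n/t)\rfloor$. Then $N_j\le2\mu^*t$ and $\bar\theta\le\epsilon_jN_j$, so for every arm $i$,
$$|Y_i(t)-\mu_iK_i(t)|\le5\epsilon_j\mu^*t\le5\mu^*\min\{\eta t,\ \epsilon n^{1-\omega}t^\omega\}.\tag{8}$$
Moreover, $2^{-j_0}n\ge1$ and $\epsilon_{j_0}>\eta/2$ imply
$$t_0\le(4/\eta)\,\epsilon n^{1-\omega}t_0^\omega.\tag{9}$$

*Step 2) No arm gets far ahead of the best arm.* If $Y_i\ge Y_*>0$, then
$$\lambda_i-\lambda_*\le\frac{Y_i^\alpha-Y_*^\alpha}{Y_i^\alpha+Y_*^\alpha}=\tanh\Big(\frac\alpha2\ln\frac{Y_i}{Y_*}\Big)\le\frac\alpha2\cdot\frac{Y_i-Y_*}{Y_*}.$$
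Since $K_*(t)\ge pt/m$, inequality (8) gives $Y_*(t)\ge\mu^*(p/m-5\eta)t$. Hence $D=K_i-K_*$ satisfies
$$D(t+1)\le D(t)+\rho D(t)_+/t+C\epsilon n^{1-\omega}t^{\omega-1}\qquad(t_0\le t<n).$$
Apply (3) with $D(t_0)\le t_0$. By (9) and $\rho<\omega$,
$$D(n)\le Ct_0(n/t_0)^\rho+C\epsilon n^{1-\omega+\rho}\sum_{t=1}^{n}t^{\omega-\rho-1}\le C_0\epsilon n,$$
where $C_0$ does not depend on $c_1$.

*Step 3) Release.* Summing over $i$ gives $K_*(n)\ge n/m-C_0\epsilon n\ge n/(2m)$ for small $c_1$. Lemma 2 with $H=\{a\}$ now gives $K_a(T)\le Cn\Delta_a^{-\beta}$. Since also $K_a(T)\le T$,
$$\mathbb E[K_a(T)]\le C\min\{T,n\Delta_a^{-\beta}\}+CTe^{-cn\Delta_a^2}.$$
Multiplying by $\Delta_a$ and summing proves (2). ∎

## E Proof of Proposition 5

Give arms $3,\dots,m$ zero mean and zero bias, so that $\pi_1+\pi_2\ge q$ in every round. We first find $z\in(0,1)$ and $\zeta>0$ such that
$$\frac{Y_1}{Y_1+Y_2}\ge z\quad\Longrightarrow\quad\pi_1\ge(z+\zeta)(\pi_1+\pi_2)\ \text{ in the next round.}$$

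In case (a), choose $z$ with $qf(z)>z$ and use $\pi_1\ge qf(z)$.

In case (b), for $z\ge1/2$ the ratio $\pi_1/(\pi_1+\pi_2)$ is, in both phases, at least
$$g(z)=\frac{p/m+qf(z)}{2p/m+q}.$$
Here $g(1/2)=1/2$ and $g'(1/2)=\alpha/(1+2G/m)>1$. Any $z$ slightly above $1/2$ therefore works.

Set $\mu_1=1/2-\zeta/4$ and $\mu_2=1/2+\zeta/4$. Let $V=(1-z)Y_1-zY_2$, and choose $\theta_1,\theta_2>0$ with $V(0)>0$. The increments of $V$ lie in $[-1,1]$. While $V\ge0$, their conditional mean is at least $s=q\zeta/4$.

Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the process $e^{-sV}$, stopped when $V$ becomes negative, is a supermartingale. Thus $V$ stays nonnegative forever with probability at least $1-e^{-sV(0)}>0$. On that event the suboptimal arm 1 has $K_1(T)\ge qzT$ for every $T$. ∎

## F Proof of Theorem 6

### F.1 Tilted Runs

A *run with tilts* $(d_t)$ uses the biases of $\nu_\pm$ and, in round $t$, the means $(\frac12+d_t,\frac12-d_t,0,\dots,0)$. The tilts are deterministic and satisfy $|d_t|\le\eta$, where $\Delta\le\eta\le\eta_0$ and $\eta_0$ is a small constant. Thus $\nu_\pm$ has constant tilt $\pm\Delta$.

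Exposures are computed conditionally on the schedule. Runs that we compare always use the same schedule, which is possible because the policy is blind.

Arms $3,\dots,m$ are pulled only through offers. Hence $\sigma_t=K_1(t)+K_2(t)$ depends only on the schedule, and
$$\sigma_{t+1}-\sigma_t=q_{t+1}+p\,\mathbf 1\{u_{t+1}\in\{1,2\}\},\qquad qt\le\sigma_t\le t.$$
Put $x_t=Y_1(t)/(Y_1(t)+Y_2(t))$ and $y_t=K_1(t)/\sigma_t$. Then
$$K_1(t+1)-K_1(t)=p\,\mathbf 1\{u_{t+1}=1\}+q_{t+1}f(x_t).\tag{10}$$

Call a run *good* if $\mathcal E(\Delta,n)$ holds. Since $n\Delta^2\ge C$, a run is good with probability at least $15/16$, and $\bar\theta\le\Delta n$.

In a good run, for $t\ge n$, we have $|Y_a-M_a|\le3\Delta t$ and $qt/4\le Y_1+Y_2\le2t$. Using $(1-y_t)K_1(t)=y_tK_2(t)$, we obtain
$$x_t-y_t=\frac{\sum_{s\le t}d_s\big[(1-y_t)\pi_1(s)+y_t\pi_2(s)\big]}{Y_1(t)+Y_2(t)}+O(\Delta).\tag{11}$$
In particular, $|x_t-y_t|\le C\eta$.

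Fix $w\in(0,1/16]$ such that $\alpha':=\min_{|x-1/2|\le4w}f'(x)>1$. Take $\eta_0\le w$ small enough that $|x_t-y_t|\le w$ in every good run for $t\ge n$.

**Lemma 9 (Lock-In).** *If $\eta_0$ is small enough, there is $c_0\in(0,q)$ with the following property. Suppose a good run has $y_{t_1}\ge\frac12+2w$ at some $t_1\ge n$. Suppose also that, for every $t\in[t_1,T]$, arm 2 receives at most $c_0t$ offers in the first $t$ rounds. Then $y_t\ge\frac12+w$ on $[t_1,T]$. The symmetric statement holds with arms 1 and 2 exchanged.*

*Proof.* Let $2\zeta=f(\frac12+w)-(\frac12+w)>0$ and $V_t=K_1(t)-(\frac12+w)\sigma_t$. If $V_t\ge0$, then (11) gives $f(x_t)\ge\frac12+w+\zeta$ for small $\eta_0$. By (10),
$$V_{t+1}-V_t\ge q\zeta-\mathbf 1\{u_{t+1}=2\}.$$
Also $V_{t_1}\ge qwt_1$. With $c_0=q\min\{w,\zeta\}$, induction gives $V_t\ge qwt_1+q\zeta(t-t_1)-c_0t\ge0$. ∎

**Lemma 10 (Change of Measure).** *Let $Q$ be the law of a run whose tilts equal $\pm\Delta$ after round $2n$, and let $P_\pm$ be the law under $\nu_\pm$, with the same sign. Every event $E$ determined by the offers, pulls and rewards satisfies $P_\pm(E)\ge Q(E)^2e^{-Cn\eta^2}$.*

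*Proof.* Only the first $2n$ rewards contribute to $dQ/dP_\pm$. Under $P_\pm$, each factor has conditional second moment at most $1+(2\eta)^2/(\frac14-\Delta^2)\le1+C\eta^2$. Apply the Cauchy–Schwarz inequality. ∎

The exposures are functions of the offers, pulls and rewards that do not involve the means. Lemma 10 therefore applies to events about $y_T$.

### F.2 Proof of Part (a)

Let $n_1=\min\{T,\lfloor c_1n\Delta^{-\beta}\rfloor\}$, where $c_1$ is a small constant. For small $\Delta$ we have $n_1\ge n$. Let $c_2=\min\{pc_0/2,\ q/16\}$. If the regret on $\nu_+$ exceeds $c_2\Delta n_1$, we are done. Otherwise, Markov's inequality gives $K_2(T)\le2c_2n_1$ with probability at least $3/4$ under $\nu_+$.

Construct a second run, marked by primes, that copies the first $n$ rounds of the $\nu_+$ run and then continues with tilt $-\Delta$. With probability at least $1/2$, both runs are good and $K_2(T)\le2c_2n_1$. Work on this event.

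Each offer on arm 2 adds at least $p$ to $K_2$, so there are at most $c_0n_1$ such offers. Also $y_{n_1}\ge1-2c_2/q\ge7/8$.

Let $D_t=|K_1(t)-K_1'(t)|$, so that $D_n=0$. By (10), (11) and Bernoulli's inequality,
$$D_{t+1}\le\Big(1+\frac{\alpha q_{t+1}}{\sigma_t}\Big)D_t+C\Delta\le\Big(\frac{\sigma_{t+1}}{\sigma_t}\Big)^\alpha D_t+C\Delta.$$
Divide by $\sigma_{t+1}^\alpha$ and sum. This gives
$$|y_{n_1}-y'_{n_1}|\le C\Delta\,\sigma_{n_1}^{\alpha-1}\sum_{t>n}(qt)^{-\alpha}\le C\Delta(n_1/n)^{\alpha-1}\le Cc_1^{\alpha-1}\le\tfrac18$$
for small $c_1$. Hence $y'_{n_1}\ge3/4$, and Lemma 9 gives $y'_T\ge1/2$.

By Lemma 10, $P_-(y_T\ge1/2)\ge\frac14e^{-Cn\Delta^2}$. On that event arm 1, whose gap under $\nu_-$ is $2\Delta$, has exposure at least $qT/2$. ∎

### F.3 Proof of Part (b)

Let $\eta=\Lambda\Delta$ for a large constant $\Lambda$, and take $\Delta\le\eta_0/\Lambda$. The constants in Steps 1 and 2 do not depend on $\Lambda$.

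Construct two runs, marked $+$ and $-$. They share their first $n$ rounds, which have tilt zero. Run $\pm$ then has tilt $\mp\eta$ in rounds $n+1,\dots,2n$ and tilt $\pm\Delta$ afterwards.

If $\mathbb E[U_T]\le c_0n/4$, then with probability at least $1/2$ both runs are good and $U_T\le c_0n$. We claim that on this event
$$y_T^+\le3/4\quad\text{or}\quad y_T^-\ge1/4.\tag{12}$$
Suppose not. Lemma 9 then forces
$$y_t^+>\tfrac12-2w,\qquad y_t^-<\tfrac12+2w\qquad(n\le t\le T).\tag{13}$$
Define
$$D_t=K_1^-(t)-K_1^+(t),\qquad z_t=\frac{D_t+q^2\eta n/4}{\sigma_t}.$$

*Step 1) The false lead is created.* In (11), rounds $n+1,\dots,2n$ contribute nonnegatively in run $-$ and nonpositively in run $+$. All other rounds contribute $O(\Delta)$. Hence $x_t^--x_t^+\ge D_t/\sigma_t-C\Delta$ for $t\ge n$. By (10),
$$-D_{t+1}\le-D_t+\frac{\alpha(-D_t)_+}{qt}+C\Delta.$$
Since $D_n=0$, inequality (3) gives $D_{2n}\ge-C\Delta n$. For large $\Lambda$ it follows that $z_{2n}\ge q^2\Lambda\Delta/16$.

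*Step 2) The lead appears in the preferences.* Suppose that $t\ge2n$ and $y_t^\pm\in[1/4,3/4]$. In each run, rounds $n+1,\dots,2n$ then contribute at least $\eta qn/(8t)$ in absolute value to (11). Since $1/t\ge q/\sigma_t$,
$$x_t^--x_t^+\ge z_t-C_1\Delta.\tag{14}$$
Put $C_2=C_1\alpha'/(\alpha'-1)$, and fix $\Lambda$ so large that $z_{2n}\ge2C_2\Delta$.

*Step 3) The lead persists.* Suppose that $z_t\ge C_2\Delta$ at some $t\in[2n,T]$. Then
$$y_t^--y_t^+\ge-\frac{q^2\eta n}{4\sigma_t}\ge-w.\tag{15}$$
Together with (13), this puts both $y_t^\pm$ within $3w$ of $1/2$. Both $x_t^\pm$ are therefore within $4w$ of $1/2$.

By (14), $x_t^--x_t^+\ge z_t/\alpha'$, and so $f(x_t^-)-f(x_t^+)\ge z_t$. If $t<T$, equation (10) now gives
$$z_{t+1}\ge z_t\,\frac{\sigma_t+q_{t+1}}{\sigma_{t+1}}\ge z_t\Big(1-\frac{\mathbf 1\{u_{t+1}\ne0\}}{2qn}\Big).$$
The product of all these factors is at least $1-U_T/(2qn)\ge1/2$. By induction, $z_t\ge C_2\Delta$ throughout $[2n,T]$. But (15) at $t=T$ contradicts $y_T^+>3/4$ and $y_T^-<1/4$. This proves (12).

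One of the two events in (12) therefore has probability at least $1/4$. By Lemma 10, it has probability at least $\frac1{16}e^{-C\Lambda^2n\Delta^2}$ under the corresponding instance $\nu_\pm$. On that event an arm with gap $2\Delta$ has exposure at least $qT/4$. ∎

## G Proof of Theorem 7

*Upper bounds.* If $G>\alpha m$, use Policy 2. If $m=2$ and $G>G_c$, use Policy 1. In the latter case the schedule depends only on $n$, so Theorem 3 applies with $\Delta$ equal to the true gap. In both cases (2) holds and the payment is $O(bn)$.

For $d\in(0,1]$,
$$d\min\{T,nd^{-\beta}\}\le d\,T^{1-1/\kappa}(nd^{-\kappa})^{1/\kappa}=T(n/T)^{1/\kappa},\qquad d\,e^{-cnd^2}\le Cn^{-1/2}.$$
Taking $n=\lceil T^{2/(2+\kappa)}\rceil$ in (2) proves the minimax upper bound.

If $\Delta_{\min}\ge\Delta$, take $n=\lceil\ln T/(c\Delta^2)\rceil$. Since $\Delta_a^{1-\beta}\le\Delta^{1-\kappa}$, the regret is $O(n\Delta^{1-\kappa})=O(\Delta^{-1-\kappa}\ln T)$.

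*Lower bounds.* Consider the means $(1,0,\dots,0)$ and $(0,1,0,\dots,0)$. Each offer costs regret at least $p$ on at least one of them. A blind policy has the same schedule distribution on both, so its worst regret is at least $p\,\mathbb E[U_T]/2$.

Together with Theorem 6(b), this gives $\mathcal R_T(\Delta)\ge c\min\{n,\Delta Te^{-Cn\Delta^2}\}$. Combining with Theorem 6(a), for every admissible $n$,
$$\mathcal R_T(0)\ge\mathcal R_T(\Delta)\ge c\min\big\{n\Delta^{1-\kappa},\ \Delta Te^{-Cn\Delta^2}\big\}.$$

For the minimax bound, take $\Delta=T^{-1/(2+\kappa)}$ and $n=\lceil C\Delta^{-2}\rceil$. These are admissible for large $T$, and both terms have order $T^{(1+\kappa)/(2+\kappa)}$.

For fixed $\Delta$, take $n=\lfloor\ln T/(2C\Delta^2)\rfloor$. The second term is at least $\Delta\sqrt T$, so for large $T$ the minimum has order $\Delta^{-1-\kappa}\ln T$. With the same $n$, Theorem 6(b) shows that $\mathbb E[U_T]\le cn$ forces regret at least $c\Delta\sqrt T>T^{1/3}$. This proves the payment bound. ∎

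## H Proof of Theorem 8

Suppose the series converges under $\nu_+$. Then $\sum_tK_2(t)/t^2<\infty$ almost surely. Since $K_2$ is nondecreasing,
$$K_2(T)/T\le\sum_{t\ge T}K_2(t)/t^2\longrightarrow0.$$
Fix $n\ge C\Delta^{-2}$ such that, with probability at least $3/4$,
$$K_2(t)\le\min\{pc_0,\ q/4\}\,t\qquad\text{for all }t\ge n.$$
On this event $y_n\ge3/4$, and arm 2 receives at most $c_0t$ offers by each time $t\ge n$.

Consider the run that copies the first $n$ rounds and then has tilt $-\Delta$. If it is good and the event above holds, Lemma 9 keeps its share $y'_T$ above $1/2$ for every $T\ge n$. This happens with probability at least $1/2$.

By Lemma 10, $P_-(y_T\ge1/2)\ge\frac14e^{-Cn\Delta^2}$ for all $T\ge n$. The regret under $\nu_-$ is therefore linear, and the series diverges there. ∎
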